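# Finding All ε-Good Arms with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ALL-ε problem, a learner must name every arm whose mean is within $\epsilon$ of the largest. Known guarantees either lose constant and logarithmic factors, as for FAREAST, or become sharp only when the error probability $\delta$ vanishes and the arms stay fixed. We give an explicit linear program, with value $\Psi$, that also accounts for the number of arms. For any small $\eta$, one algorithm uses at most $(1-\delta+O(\eta))\Psi$ samples in expectation on every sub-Gaussian instance, plus a sum of inverse squared gaps times $O(\eta^{-2})$ and an iterated logarithm. A lower bound with the same leading constant holds on a dense set of Gaussian instances, even for algorithms designed for the instance. For large populations with a margin at the threshold, this determines the sample complexity up to a factor $1+o(1)$, uniformly in $\delta\le 1/2$. We also show that the remainder is necessary up to its iterated logarithm, even when half of the arms are best.

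## 1 Introduction

We study the ALL-ε problem of Mason, Jain, Tripathy and Nowak [1]. Given $n$ arms with unknown means, of which $\mu_1$ is the largest, the learner must return $\{i:\mu_i\ge\mu_1-\epsilon\}$ with error probability at most $\delta$. The main theorem of [1] shows that their algorithm FAREAST is optimal up to a constant factor as $\delta\to0$. Al Marjani, Kocák and Garivier [2] found the exact constant in that limit, with the instance held fixed. We find the leading term when $n$ and $\delta$ vary together.

**Why the number of arms matters.** A screening experiment may have thousands of candidates and $\delta=0.05$, so that $\log n$ exceeds $\log(1/\delta)$. Suppose half of the arms have mean $0$ and half have mean $-2\epsilon$, with unit Gaussian noise. We show that as $n\to\infty$, uniformly in $\delta\le1/2$, the optimal expected number of samples is

$$
(1-\delta+o(1))\,\frac{n}{2\epsilon^2}\Big[\max\Big\{4\log\tfrac1\delta,\ \tfrac12\log\tfrac n\delta\Big\}+\max\Big\{2\log\tfrac1\delta,\ \tfrac12\log\tfrac n\delta\Big\}\Big].\tag{1}
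$$

The limit in [2] predicts $3n\epsilon^{-2}\log(1/\delta)$. The bracket in (1) departs from this prediction at $n=\delta^{-3}$ and changes form again at $n=\delta^{-7}$.

### 1.1 Problem Statement and Notation

Fix $\epsilon>0$ and $\delta\in(0,1/2]$, and put $L=\log(1/\delta)$. There are $n\ge2$ independent 1-sub-Gaussian arms with means $\mu_1\ge\dots\ge\mu_n$, presented in an unknown order. The *good* arms are $G=\{i:\mu_i\ge\mu_1-\epsilon\}=\{1,\dots,k\}$, and the rest are *bad*. We treat the additive problem without slack. Write

$$
\Delta_i=\mu_1-\mu_i,\quad g_i=|\mu_1-\epsilon-\mu_i|,\quad \alpha=g_k,\quad\beta=g_{k+1},\quad\rho=\min(\alpha,\beta),
$$

with $\beta=\infty$ if $k=n$. All bounds on the number of samples $\tau$ assume $\alpha>0$.

**Definition 1.** An algorithm is *δ-PAC* if it returns a wrong set with probability at most $\delta$ on every instance, and stops almost surely whenever $\alpha>0$.

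**Definition 2.** Consider the algorithms that are δ-PAC on unit-variance Gaussian instances. Let $\mathcal L(\mu,\delta)$ be the infimum, over these algorithms, of $\mathbb E\tau$ on the Gaussian instance $\mu$ presented in uniformly random order. The algorithm may depend on $\mu$.

**Notation:** Two arms are *opposite* if one is good and the other is bad. The *rank* $R_j$ counts outward from the threshold: $R_j=k+1-j$ for $j\le k$, and $R_j=j-k$ for $j>k$. Let $\kappa_i$ be the distance from $\mu_i$ to the nearest opposite mean, or $\infty$ if there is none. Put

$$
d_i=\min(g_i,\Delta_i+\rho),\qquad D=n+\sum_i d_i^{-2}.
$$

Then $d_i\ge d_1=\rho$ and $|d_i-d_j|\le|\mu_i-\mu_j|$. The letter $C$ denotes universal constants.

### 1.2 Contributions and Summary of Main Results

We contribute:

- A lower bound with a sharp constant that includes the effect of many arms.
- An algorithm, SPARE, that attains this constant with an explicit remainder at every $n$ and $\delta$.
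- A new moderate confidence lower bound showing that the remainder is needed.

**Lower bound and algorithm.** Let $\Psi=\Psi(\mu,\delta)$ be the minimum of $\sum_it_i$ over $t\ge0$ subject to the following constraints, where $\Gamma_{ij}=\epsilon-|\mu_i-\mu_j|$:

$$
\begin{aligned}
&\text{(P1)}&& t_ix^2+t_j(\Gamma_{ij}-x)^2\ge2L &&\text{for distinct } i,j\in G,\ x\in\mathbb R,\\
&\text{(P2)}&& t_b(z-\epsilon-\mu_b)_+^2+\sum_{j\in G}t_j(\mu_j-z)_+^2\ge2L&&\text{for } b\notin G,\ z\in\mathbb R,\\
&\text{(P3)}&& t_i(\mu_i-\mu_j)^2\ge2(L+\log R_j)&&\text{for opposite } i,j.
\end{aligned}
$$

We call $L$ the *level* of the program. Without (P3), its value is $T^*L$, where $T^*$ is the characteristic time of [2]. By Lemma D.1,

$$
T^*L\le\Psi\le T^*L+2\log n\sum_i\kappa_i^{-2}.\tag{2}
$$

For any small $\eta>0$, SPARE satisfies

$$
\mathbb E\tau\le(1-\delta+C\eta)\Psi+C\eta^{-2}D\ell,\qquad \ell:=\log\big(\log(D/\delta)+1/\eta\big).\tag{3}
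$$

Conversely, $\mathcal L(\mu,\delta)\ge(1-\delta)\Psi-6D\log(4M)$ when the means take $M$ distinct values. Every instance with bounded gaps is within relative distance $\eta$ of one with $\log M=O(\ell)$. The bounds identify the leading constant when $D\ell$ is small compared with $\Psi$. We do not determine it outside that range.

**Comparison with FAREAST.** Let $H=\sum_i\max\{g_i^{-2},(\Delta_i+\alpha)^{-2}\}$. For bounded gaps, and with iterated logarithms suppressed, Theorem 4.2 of [1] gives

$$
\mathbb E[\mathbf 1_E\tau]\le CH\log(n/\delta)+Cn\sum_{b\notin G}g_b^{-2}
$$

for an event $E$ of probability at least $1-\delta$. We have $\Psi\le8H\log(n/\delta)$ by Lemma D.1, and $D\le n+H+n\beta^{-2}$. So (3) replaces the first term by a sharp one and, up to the factor $\ell$, removes the sum over bad arms from the second. It also bounds the full expectation and allows unbounded gaps.

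### 1.3 Connections to Prior Bandit Work

**ALL-ε.** Using Track-and-Stop [3], Al Marjani et al. [2] obtain $\mathbb E\tau\sim T^*L$ on each fixed Gaussian instance. Constraints (P1) and (P2) restate their description of the alternative instances. Degenne et al. [4] and Poiani et al. [5] give finite-confidence analyses of general asymptotically optimal methods, also organized around $T^*$. Li et al. [6] study linear models. Both [1] and [2] prove lower bounds of order $\sum_i(\Delta_i+\beta)^{-2}$ when few arms are near the top. Those bounds measure the cost of finding a top arm. The bound in Section 4 has a different cause.

**Top-k and best arm.** Simchowitz et al. [7] showed, by averaging over permutations, that logarithms of the number of arms are necessary for TOP-$k$. The instance-wise complexity of best-arm identification is now known up to constant factors [8, 9].

**Threshold problems.** Sharp logarithmic terms are known when every arm follows one of two known distributions, in sparse recovery [10] and in noisy computation [11, 12]. Here the means are arbitrary and unknown, and the threshold depends on an unidentified arm.

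**Techniques.** We borrow four ideas: verifying a guessed answer with fresh samples [13], intersection–union testing [14], correcting for an estimated number of hypotheses [15], and interleaving copies of an algorithm to bound its expected cost [16].

## 2 Lower Bound

**Theorem 2.1.** If the means take at most $M$ distinct values, then

$$\mathcal L(\mu,\delta)\ge(1-\delta)\Psi(\mu,\delta)-6D\log(4M).$$

Each constraint rules out one kind of mistake. Constraint (P1) certifies that no two good arms differ by more than $\epsilon$. Constraint (P2) certifies that a bad arm is more than $\epsilon$ below some arm, and it lets the arms near the top pool their evidence.

For (P3), suppose that arm $i$ really belongs to a crowd of $R$ arms on the other side. Each member of the crowd is as likely to be mislabelled as arm $i$, so arm $i$ can be allowed an error probability of only $\delta/R$. This extra logarithm is divided by the squared distance to the crowd, which can be much larger than $g_i^2$.

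Some restriction on the means is necessary, because an algorithm designed for $\mu$ can recognize arms by their exact values.

**Proposition 2.2.** For each fixed $\epsilon\le1/10$, there are instances and confidence levels with $D\log\log(D/\delta)=o(\Psi)$ and $\mathcal L\le(\frac12+C\epsilon+o(1))\Psi$.

## 3 A Planning Algorithm for ALL-ε

SPARE (**S**urvey, **P**lan, **A**udit, **R**e-**E**xamine) is built from independent trials. A trial begins with a cheap survey that assigns an interval to each arm. Some intervals are wrong, but among the arms that share an interval, almost all belong in it. The trial solves a version of (P1)–(P3) for these intervals and audits every arm with the planned number of samples. Only the few arms that fail the audit are examined again with a union bound over all $n$ arms.

Let $1/\eta\ge100$ be an integer. A trial with confidence $\delta$ uses

$$
\Lambda_s=\log\tfrac n\delta+\tfrac1\eta+s,\quad \Lambda=\Lambda_0,\quad K=\lceil\Lambda\rceil,\quad L'=\log(\Lambda^3/\delta),\quad r_s=2^{-s}\sqrt\Lambda,\quad w_s=\eta r_s,
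$$

$$
N_s=\lceil8w_s^{-2}\log(2\Lambda_s^{10})\rceil,\qquad N_s'=\lceil8w_s^{-2}\log(2n\Lambda_s^{10})\rceil .
$$

Every stage uses fresh samples.

**Survey:** Start with $A_0=[n]$. In round $s=0,1,\dots$:

1. Draw a *first block* of $N_s$ samples from each $i\in A_s$. Let $y_i$ be its mean, rounded to the nearest multiple of $w_s$.
2. Find all arms of $A_s$ whose value is held by fewer than $|A_s|/\Lambda_s^2$ arms of $A_s$. For each, replace $y_i$ by the rounded mean of a *second block* of $N_s'$ samples.
3. Set $\theta_s=\max_{i\in A_s}y_i-\epsilon$. If $|y_i-\theta_s|>r_s$ for all $i\in A_s$, end the survey with $\theta=\theta_s$.
4. Otherwise set $A_{s+1}=\{i\in A_s:|y_i-\theta_s|\le r_s\text{ or }y_i\ge\theta_s+\epsilon-r_s\}$.

Let $s(i)$ be the last round in which arm $i$ was active. Put

$$
v_i=w_{s(i)},\qquad J_i=[J_i^-,J_i^+]=[y_i-2v_i,\,y_i+2v_i],\qquad\widehat G=\{i:y_i\ge\theta\}.
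$$

Let $\widehat R(x)$ count the arms whose intervals meet the closed segment between $\theta$ and $x$. The *pool* $U$ consists of the $\min(K,|\widehat G|)$ arms of $\widehat G$ with the largest $y_j-3v_j$, with ties broken uniformly at random. If $|\widehat G|=1$, its member is called *exempt*.

**Plan:** Minimize $\sum_iT_i$ over $T_i\ge N_{s(i)}$ subject to

$$
\begin{aligned}
&\text{(Q1)}&&\epsilon-\operatorname{diam}(J_i\cup J_j)\ge\sqrt{2L'(1/T_i+1/T_j)}&&\text{for distinct }i,j\in\widehat G,\\
&\text{(Q2)}&&T_b(z-\epsilon-J_b^+)_+^2+\sum_{j\in U}T_j(J_j^--z)_+^2\ge2L'&&\text{for }b\notin\widehat G,\ z\in\mathbb R,\\
&\text{(Q3)}&&T_i\operatorname{dist}(x,J_i)^2\ge2L'+2\log(1+\widehat R(x))&&\text{for non-exempt }i,\ (x-\theta)(y_i-\theta)\le0.
\end{aligned}
$$

Round each $T_i$ up. If this convex program is infeasible, give up.

**Audit:** Sample each arm $T_i$ times. Arm $i$ *passes* if its empirical mean lies in $J_i$. It is then labelled good if and only if $i\in\widehat G$. If some arm of $U$ does not pass, give up.

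**Re-examine:** Let $I_G$ be the convex hull of $\bigcup_{i\in\widehat G}J_i$ if $|\widehat G|\ge2$, and empty otherwise. Let $I_B=\bigcup_{b\notin\widehat G}(-\infty,J_b^+]$. Sample each unlabelled arm again. After $2^u$ samples, $u=1,2,\dots$, form the confidence interval around its empirical mean with half-width $\sqrt{2^{1-u}\log(4nu^2\Lambda^3/\delta)}$. Label the arm good once this interval lies in $I_G$, or bad once it lies in $I_B$. When all arms are labelled, return those labelled good.

**The full algorithm:** With probability $(1-\eta)\delta$, SPARE returns $\emptyset$ without sampling. This step serves only to produce the factor $1-\delta$. Otherwise it runs independent trials $q=0,1,\dots$ with confidences $\eta\delta2^{-q-1}$. Trial $q$ draws one sample at each tick of a common clock that is a multiple of $\eta^{-q}$. The first set returned is the answer.

### 3.1 Theoretical guarantees

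**Theorem 3.1.** SPARE is δ-PAC for 1-sub-Gaussian arms and satisfies (3) on every instance with $\alpha>0$. With the default tuning $1/\eta=\max\{100,\lceil\log^{1/3}(n/\delta)\rceil\}$,

$$
\mathbb E\tau\le(1-\delta)\Psi+CD\log^{2/3}(n/\delta)\log\log(D/\delta).\tag{4}
$$

By (2), the bound (4) implies $\limsup_{\delta\to0}\mathbb E\tau/L\le T^*$, which is the guarantee of [2]. The next result compares SPARE with algorithms designed for an instance.

**Corollary 3.2.** Suppose $g_i\le8$ for all $i$. There is an instance $\mu'$ with the same good set and $|\mu_i'-\mu_i|\le\eta d_i$ such that, on both $\mu$ and $\mu'$, SPARE satisfies

$$\mathbb E\tau\le(1+C\eta)\,\mathcal L(\mu',\delta)+C\eta^{-2}D\ell .$$

For large populations no perturbation is needed.

**Corollary 3.3.** Let $F$ be a compactly supported distribution with largest support point $\mu^*$. Suppose that $\mu^*-\epsilon$ is outside the support and that $F$ has mass below it. Consider Gaussian instances whose means lie in the support of $F$ and whose empirical distributions converge weakly to $F$ as $n\to\infty$. Then, uniformly in $\delta\le1/2$, both $\mathcal L(\mu,\delta)$ and the expected cost of SPARE with default tuning equal $(1-\delta+o(1))\Psi$. If also $L=o(\log n)$, then

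$$
\Psi\sim2\log n\Big[\sum_{i\le k}\frac1{(\mu_i-\mu_{k+1})^2}+\sum_{i>k}\frac1{(\mu_k-\mu_i)^2}\Big].
$$

At fixed confidence, the cost is thus governed by the TOP-$k$ gaps, although $k$ is unknown. The position of the threshold between $\mu_{k+1}$ and $\mu_k$ has no first-order effect.

**Remark.** The factor $\ell$ can make the remainder in (3) larger than the bound for FAREAST. To guard against this, run FAREAST at confidence $\eta\delta$ as one more trial, on every $(1/\eta)$-th tick, and lower the probability of returning $\emptyset$ to $(1-2\eta)\delta$. Theorem 3.1 still holds, and the cost never exceeds $2/\eta$ times that of this run of FAREAST.

## 4 The Cost of Pooling in Moderate Confidence

One might expect the remainder $D$ to matter only when a best arm is hard to find. In the following instances, a random arm is best with probability about $1/2$.

**Theorem 4.1.** Let $\epsilon=1$, $\beta=m^{-1/2}$ and $m\to\infty$. Take $m$ arms with mean $0$, $m$ arms with mean $-4\beta$, and one arm with mean $-1-\beta$. Then $\Psi\sim T^*L\sim12mL$ and $D\asymp m^2$. Moreover:

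1. If $L/(m\log m)\to\infty$, then $\mathcal L(\mu,\delta)\sim12mL$.
2. If $L/\log m\to\infty$ and $L/m\to0$, then $\mathcal L(\mu,\delta)\ge14mL$ for large $m$.

The allocation that achieves $T^*$ uses the samples of the top arms twice, for (P1) and for (P2). When $L\ll m$, most arms receive too few samples to reveal which cluster they belong to, and those samples cannot be pooled. The constant of [2] is therefore out of reach here until $\delta$ is exponentially small in $n$.

Letting $L/m\to0$ slowly shows that, for small $\eta$, no algorithm satisfies (3) on this family with a remainder that is $o(D)$.

## Appendix A. Proof of Theorem 3.1, the guarantee for SPARE

Steps 0–4 analyze one trial with confidence $\delta$. They show that it returns a wrong set with probability at most $\delta$, and that with probability at least $1-\eta^2$ it returns a set within

$$(1+C\eta)\Psi(\mu,\delta)+C\eta^{-2}D\ell\tag{5}$$

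samples. Step 5 combines the trials.

**Notation for the proof:** Draw both survey blocks in advance for every arm and round. A block of round $s$ is *faulty* if its rounded mean differs from the true mean by more than $w_s$. This has probability at most $\Lambda_s^{-10}$ for a first block and $\Lambda_s^{-10}/n$ for a second block.

An arm is *clean* if none of its blocks is faulty. Since $\sum_s\Lambda_s^{-p}\le\Lambda^{1-p}$ for $p\ge3$, each arm is clean with probability at least $1-2\Lambda^{-9}$, independently of the others. An arm is *accurate* if its final value satisfies $|y_i-\mu_i|\le v_i$. Clean arms are accurate.

Given the survey and the pool, the audits are independent, and

$$\mathbb P(i\text{ passes})\le\exp\big(-T_i\operatorname{dist}(\mu_i,J_i)^2/2\big).\tag{6}$$

Let $\mathcal V$ be the event that every re-examination interval contains its arm's mean. A union bound gives $\mathbb P(\mathcal V^c)\le\delta\Lambda^{-3}$.

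### Step 0: Correctness

A set is returned only if the survey ends and the plan is feasible. In that case, let $G^\circ$ consist of the arms with $\mu_i\ge\theta$, together with the exempt arm if there is one. This set is fixed once the survey is over.

**Claim 0:** The probability that $\mathcal V$ holds and a set other than $G^\circ$ is returned is at most $4\delta/\Lambda$.

**Proof.** Taking $x=\theta$ in (Q3) shows that $I_G\subset(\theta,\infty)$ and $I_B\subset(-\infty,\theta)$. So on $\mathcal V$, re-examined arms are labelled according to $G^\circ$. The same holds for an exempt arm, which is in the pool and must pass.

A disagreement therefore requires a non-exempt arm with $(\mu_i-\theta)(y_i-\theta)\le0$ to pass. By (6) and (Q3), the conditional probability of this is at most

$$e^{-L'}\sum_i\frac1{1+\widehat R(\mu_i)}.$$

Let $Z-1$ be the length of the longest run of consecutive indices containing no clean arm. Then $\mathbb P(Z-1\ge x)\le n2^{-x}$, so $\mathbb EZ\le\log_2n+3\le2\Lambda$.

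Suppose $i$ is the $q$-th arm counting outward from $\theta$ on its side. The segment from $\theta$ to $\mu_i$ contains the means of $q$ consecutive arms. At least $\lfloor q/Z\rfloor$ of these are clean, and their intervals meet the segment. Thus $1+\widehat R(\mu_i)\ge q/Z$.

The sum above is therefore at most $2Z(1+\log n)\le2Z\Lambda$, whatever the value of $\theta$. Taking expectations gives $4\Lambda^2e^{-L'}=4\delta/\Lambda$. ∎

**Claim 1:** Condition on the survey and the pool, and suppose $G^\circ\ne G$. The probability that $\mathcal V$ holds and $G^\circ$ is returned is at most $e^{-L'}$.

**Proof.** We find a fixed set of arms that must all pass and whose exponents in (6) sum to at least $L'$.

*Case 1: there is an arm $b\in G\setminus G^\circ$.* Put $z=\mu_b+\epsilon\ge\mu_1$. Every $j\in U$ must pass, and $\operatorname{dist}(\mu_j,J_j)\ge(J_j^--z)_+$.

- If $\mu_b\in I_B$, choose $b'\notin\widehat G$ with $J_{b'}^+\ge\mu_b$. The first term of (Q2) for $b'$ vanishes at $z$, so the pool alone suffices.
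- If $\mu_b\notin I_B$, then on $\mathcal V$ arm $b$ is labelled bad only if $b\notin\widehat G$ and $b$ passes. By (Q2) for $b$, the set $U\cup\{b\}$ suffices.

*Case 2: $G\subsetneq G^\circ$.* Choose $i\in G^\circ\setminus G$, so that $\mu_1-\mu_i>\epsilon$. Both $1$ and $i$ must be labelled good, which requires $|\widehat G|\ge2$. By (Q1), $I_G$ has length less than $\epsilon$, so at least one of $\mu_1,\mu_i$ is outside $I_G$. On $\mathcal V$, such an arm is labelled good only if it is in $\widehat G$ and passes.

- If both means are outside $I_G$, note that $\operatorname{dist}(\mu_1,J_1)+\operatorname{dist}(\mu_i,J_i)\ge\epsilon-\operatorname{diam}(J_1\cup J_i)$. By Cauchy–Schwarz and (Q1), the set $\{1,i\}$ suffices.
- If only $\mu_u$ is outside, where $u\in\{1,i\}$, then the far endpoint of $I_G$ is more than $\epsilon$ from $\mu_u$. This endpoint lies in $J_u\cup J_j$ for some $j\in\widehat G\setminus\{u\}$. Hence $\operatorname{dist}(\mu_u,J_u)\ge\epsilon-\operatorname{diam}(J_u\cup J_j)$, and $\{u\}$ suffices by (Q1). ∎

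The total error probability is at most $\delta(4\Lambda^{-1}+2\Lambda^{-3})\le\delta$.

### Step 1: Accuracy of the survey

Let $\mathcal E$ be the event that:

- in each executed round, at most $\Lambda_s^{-6}|A_s|$ active arms have a faulty first block;
- no second block is faulty;
- the arms $1,\dots,K$, $k$ and $k+1$ are clean, where they exist.

The set $A_s$ is independent of the blocks of round $s$. Markov's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\le\Lambda^{-3}+\Lambda^{-9}+2(K+2)\Lambda^{-9}\le2\Lambda^{-3}.$$

Assume $\mathcal E$ throughout Steps 1–3.

**Claim 0:** At the end of round $s$, among the active arms holding any given value, a fraction at most $\Lambda^{-4}$ have $|y_i-\mu_i|>w_s$.

**Proof.** Such an arm kept the value of a faulty first block. That value was then held by at least $|A_s|/\Lambda_s^2$ arms, all of which kept it. At most $\Lambda_s^{-6}|A_s|$ first blocks are faulty. ∎

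In particular, every value in round $s$ is within $w_s$ of some true mean. Since arm 1 is clean, induction shows that it stays active and that

$$|\theta_s-(\mu_1-\epsilon)|\le w_s.$$

Every value is then at least $\rho-2w_s$ from $\theta_s$, so the survey ends as soon as $r_s+2w_s<\rho$, if not earlier. Let $S$ be the last round. For $1\le s\le S$ we have $\rho\le r_{s-1}+2w_{s-1}\le3r_s$. Since $D\ge\rho^{-2}$, this gives $\log\Lambda_S\le C\ell$.

**Claim 1:** An accurate arm has $v_i\le2\eta d_i$. Also $w_S\le2\eta\rho$.

**Proof.** One of the clean arms $k,k+1$ has $g_i=\rho$. In its last round $s$, it satisfies $|y_i-\theta_s|>r_s$. Hence $\rho>r_s-2w_s\ge r_S/2$. This bounds $w_S$ and settles the arms with $s(i)=S$. An accurate arm dropped in round $s<S$ has $\min(g_i,\Delta_i)>r_s-2w_s\ge r_s/2$. ∎

**Claim 2:** If $i\in A_s$ with $s\ge1$, and its value in round $s-1$ was within $w_{s-1}$ of $\mu_i$, then $\min(g_i,\Delta_i)\le3r_s$ and $d_i\le6r_s$. Consequently, a clean arm has $v_i\ge\eta\min(1,d_i/6)$.

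**Proof.** Retention gives $\min(g_i,\Delta_i)\le r_{s-1}+2w_{s-1}\le3r_s$. Now use $\rho\le3r_s$ and $r_0\ge1$. ∎

### Step 2: Cost of the survey

Put $W=\sum_{s\le S}|A_s|r_s^{-2}$. By the last claim, for $s\ge1$,

$$|A_s|\le\#\{i:d_i\le6r_s\}+\Lambda^{-6}|A_{s-1}|.$$

Summing geometric series gives $W\le n+48\sum_id_i^{-2}+4\Lambda^{-6}W$, so $W\le50D$. At most $1+\log_2\Lambda$ rounds have $r_s>1$, so $\sum_s|A_s|\le CD\ell$. The first blocks therefore cost

$$\sum_s|A_s|N_s\le C\eta^{-2}D\ell.\tag{7}$$

The second blocks of round 0 cost at most $Cn\eta^{-2}$. Consider a round $s\ge1$. By the same claim, all but $2\Lambda_{s-1}^{-6}|A_{s-1}|$ active arms get a first value within $4r_s$ of $\mu_1$ or of $\mu_1-\epsilon$. There are at most $18/\eta\le18\Lambda_s$ such values.

Hence at most $20|A_{s-1}|/\Lambda_s$ arms draw a second block, and each block costs at most $1+C\Lambda_sw_s^{-2}$. Summing over $s$ shows that the whole survey costs at most $C\eta^{-2}D\ell$.

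### Step 3: Cost of the plan

We construct a feasible plan, for any outcome of the tie-breaking. Put $\xi=8\eta$ and $B_i=[\mu_i-\xi d_i,\mu_i+\xi d_i]$. By Step 1, every accurate arm satisfies

$$
[y_i-3v_i,\,y_i+3v_i]\subset B_i,\qquad\operatorname{dist}(\theta,B_i)\ge(1-2\xi)g_i,\qquad i\in\widehat G\iff i\in G.\tag{8}
$$

A *group* is the set of all arms with a given pair $(s(i),y_i)$. Retention depends only on an arm's value, so Claim 0 of Step 1 applies to groups: at most a fraction $\Lambda^{-4}$ of each group is inaccurate. It follows that $\widehat G=\{1\}$ if $k=1$. If $k\ge2$, then $\widehat G$ contains the clean arms 1 and 2.

Let $t$ solve (P1)–(P3) at level $L'+\log4$, and let $t'$ be the allocation given by Lemma D.2. For an accurate arm, set $T_i=t_i'+N_{s(i)}$. For an inaccurate arm, let $T_i$ be the second smallest $T_j$ among the accurate arms of its group.

The inaccurate arms increase the total by a factor at most $1+1/(\Lambda^4-2)\le1+\eta$. By (7) and Lemmas D.1(a) and D.2, the sum $\sum_i\lceil T_i\rceil$ is bounded as in (5).

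Any two distinct arms can be replaced by two distinct accurate arms from the same groups, with no larger $T$. So it suffices to check the constraints for accurate $i,j$ and $b$, keeping the pool unchanged.

**Constraint (Q1).** This follows from (8) and Lemma D.2(a).

**Constraint (Q2).** Fix $z$. First suppose that at least $K$ arms of $\widehat G$ have $y_j-3v_j\ge z$. Then each of the $K$ pool arms contributes at least $N_{s(j)}v_j^2\ge80\log\Lambda$, and the total exceeds $2L'$.

Otherwise, all such arms lie in $U$. The set $V=\{j\in G:\mu_j-\xi d_j\ge z\}$ is an initial segment of $[n]$, because $|d_i-d_j|\le|\mu_i-\mu_j|$. Its members among the first $K$ arms are clean. By (8), they lie in $\widehat G$ and satisfy $y_j-3v_j\ge z$. Hence $|V|<K$, and $V$ consists of accurate pool arms. Lemma D.2(b) now gives (Q2).

**Constraint (Q3).** If $\widehat R(x)=0$, then $\operatorname{dist}(x,J_i)\ge(1-2\xi)g_i$ by (8), and Lemma D.1(b) applies. The exceptional case $i=k=1$ of that lemma is the exempt arm.

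If $\widehat R(x)\ge1$, the counted arms form a union of groups, so at least half of them are accurate. By (8), these accurate arms are opposite to $i$. Let $j$ be the one of largest rank. Then $1+\widehat R(x)\le4R_j$. Since $J_j$ meets the segment from $\theta$ to $x$, we have $\operatorname{dist}(x,J_i)\ge\operatorname{dist}(B_j,B_i)$. Lemma D.2(c) gives (Q3).

### Step 4: The audit and the re-examination

An accurate arm fails its audit with conditional probability at most $\Lambda^{-10}$, because $T_i\ge N_{s(i)}$. Given the survey, all arms of a group are equally likely to enter the pool. So on $\mathcal E$, the pool contains an inaccurate arm with probability at most $K\Lambda^{-4}$. The trial therefore gives up during the audit with conditional probability at most $2\Lambda^{-3}$.

On $\mathcal E$, we have $I_G\supset[\mu_k-v_k,\mu_1+v_1]$ if $k\ge2$, and $I_B\supset(-\infty,\mu_{k+1}+v_{k+1}]$ if $k<n$. If $k=1$, the good arm is in the pool and is never re-examined. For $j\in\{1,k,k+1\}$, Claim 2 of Step 1 gives

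$$|\mu_i-\mu_j|+v_j\ge\eta\min(1,d_i/6).$$

So the mean of each re-examined arm lies inside $I_G$ or $I_B$ with at least this margin. On $\mathcal V$, the arm is labelled within

$$c_i=C\eta^{-2}(1+d_i^{-2})(\Lambda+\ell)$$

samples.

Arm $i$ fails its audit with probability at most $3\Lambda^{-9}$, counting the chance that it is not clean. By Markov's inequality, except with probability $3\Lambda^{-6}$, the sum of $c_i$ over the failing arms is at most $\Lambda^{-3}\sum_ic_i\le C\eta^{-2}D\ell$.

The exceptional events in Steps 1–4 have total probability at most $6\Lambda^{-3}\le\eta^2$. This proves (5).

### Step 5: Putting it all together

The error probability of SPARE is at most $(1-\eta)\delta+\sum_q\eta\delta2^{-q-1}=\delta$.

By Lemma D.1(a), the bound (5) for trial $q$ is at most $(q+1)\mathcal B$, where $\mathcal B=(1+C\eta)\Psi(\mu,\delta)+C\eta^{-2}D\ell$. The probability that trials $0,\dots,q-1$ all miss their bounds is at most $\eta^{2q}$. So the expected number of ticks is at most

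$$\sum_{q\ge0}\eta^{2q}\eta^{-q}(q+1)\mathcal B=\frac{\mathcal B}{(1-\eta)^2}.$$

In $x$ ticks, at most $x/(1-\eta)$ samples are drawn. Hence $\mathbb E\tau\le(1-\delta+\eta\delta)(1-\eta)^{-3}\mathcal B$. This gives (3) and almost sure termination. Finally, (4) follows from $\Psi\le4D\log(n/\delta)$. ∎

## Appendix B. Proofs of the lower bound and its consequences

Permuting the arms at random before running an algorithm makes it symmetric under relabelling and preserves its average cost. Consider a symmetric δ-PAC algorithm with $\mathbb E_\mu\tau<\infty$. Let $\tau_i$ count the pulls of arm $i$, and put $\bar t_i=\mathbb E_\mu\tau_i/(1-\delta)$.

For any event $E$ determined by the stopped run, Lemma 1 of [17] gives

$$\tfrac12\sum_i\mathbb E_\mu\tau_i\,(\mu_i-\lambda_i)^2\ge\operatorname{kl}(\mathbb P_\mu E,\mathbb P_\lambda E).$$

For the event that $G$ is returned, truncating at a finite horizon shows that the algorithm need not stop under $\lambda$. Since $\operatorname{kl}(a,p)\ge a\log(1/p)-\log2$, we obtain

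$$
\sum_i\bar t_i(\mu_i-\lambda_i)^2\ge2\log\frac1{4\,\mathbb P_\lambda(G\text{ is returned})}.\tag{9}
$$

### B.1 Proof of Theorem 2.1

**Step 1: Constraints (P1) and (P2).** For good arms with $\mu_i\le\mu_j$, lower $\mu_i$ by $x$ and raise $\mu_j$ by slightly more than $\Gamma_{ij}-x$. This makes arm $i$ bad.

For $b\notin G$, replace $\mu_b$ by $\max(\mu_b,z-\epsilon)$ and each good $\mu_j$ by $\min(\mu_j,z)$. The new good set is not $G$: if it were, the largest mean would be at most $z$, and $b$ would be good.

By (9), $\bar t$ satisfies (P1) and (P2) at level $L-\log4$.

**Step 2: Crowds.** Let $i\ne1$. Let $\mathcal C$ be a nonempty set of arms opposite to $i$ whose means lie in an interval of length $\omega$. We claim that

$$
\bar t_i\max_{j\in\mathcal C}(\mu_i-\mu_j)^2+\frac{\omega^2\|\bar t\|_1}{|\mathcal C|}\ge2\log\frac{|\mathcal C|}{4\delta}.\tag{10}
$$

Let $y$ be the mean of some arm in $\mathcal C$, and obtain $\lambda$ from $\mu$ by setting $\lambda_i=y$. The largest mean is unchanged, so the good set of $\lambda$ is $G\triangle\{i\}$. The sets $G\triangle\{i,j\}$, for $j\in\mathcal C$, are distinct wrong answers for $\lambda$. Their probabilities $p_j$ under $\lambda$ therefore sum to at most $\delta$.

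Swap coordinates $i$ and $j$ of $\lambda$. By symmetry, $G$ is returned on the resulting instance with probability $p_j$. So (9) gives

$$\bar t_i(\mu_i-\mu_j)^2+\bar t_j\omega^2\ge2\log\frac1{4p_j}.$$

Averaging over $j$ and applying Jensen's inequality proves (10).

**Step 3: Conclusion.** Let $i\ne1$ and $j$ be opposite. Among the $R_j$ arms on $j$'s side with rank at most $R_j$, at least $R_j/M$ share a mean. Applying (10) to them with $\omega=0$ gives

$$\bar t_i(\mu_i-\mu_j)^2\ge2(L+\log R_j)-2\log(4M).$$

Let $t^\circ$ be as in Lemma D.1. Then $\bar t+\log(4M)t^\circ$ satisfies every constraint except possibly (P3) for $i=1$. By Lemma D.1(c), adding $2D$ to the first coordinate repairs this. Hence $\Psi\le\|\bar t\|_1+6D\log(4M)$. ∎

### B.2 Proof of Corollary 3.2

Set $\mu_1'=\mu_1$. For $i\ge2$, set $\mu_i'=\mu_{i-1}'$ if $\mu_{i-1}'-\mu_i\le\eta d_i$, and $\mu_i'=\mu_i$ otherwise. This preserves the order and the good set.

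Between consecutive distinct good values of $\mu'$, either $g$ or $\Delta+\rho$ changes by a factor at least $1+\eta$. Between consecutive distinct bad values, $g$ does. These quantities are monotone on each side and lie in $[\rho,16]$. So $\mu'$ has $M\le C\eta^{-1}\log D$ distinct values, and $\log(4M)\le C\ell$.

The gaps of $\mu'$ satisfy $d_i'\ge(1-2\eta)d_i$. Thus $D(\mu')\le2D$ and $|\mu_i-\mu_i'|\le2\eta d_i'$. Applying Lemma D.2 at $\mu'$ with $\xi=2\eta$ gives an allocation feasible for $\mu$, so $\Psi(\mu,\delta)\le(1+20\eta)\Psi(\mu',\delta)$. Now combine Theorem 3.1 with Theorem 2.1 at $\mu'$. ∎

### B.3 Proof of Corollary 3.3 and of (1)

Put $\bar L=\log(n/\delta)$. For large $n$, $\rho$ is bounded below, $D=O(n)$, and each side contains a constant fraction of the arms. By (P3) and Lemma D.1(a), $\Psi\asymp n\bar L$. The upper bound follows from (4).

For the lower bound, we may assume $\|\bar t\|_1\le\Psi$. Fix $\sigma>0$. A constant fraction of the arms have means in $[\mu_{k+1}-\sigma,\mu_{k+1}]$. Splitting this interval into $\lceil\bar L\rceil$ equal pieces gives a set $\mathcal C$ with $|\mathcal C|=\Omega(n/\bar L)$ and $\omega\le\sigma/\bar L$.

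The second term of (10) is then $O(1)$. So for every good $i\ne1$,

$$\bar t_i(\kappa_i+\sigma)^2\ge2\bar L-O(\log\bar L).$$

The interval $[\mu_k,\mu_k+\sigma]$ gives the same inequality for bad $i$. Hence

$$(1+\sigma/\rho)^2\,\bar t+O(\log\bar L)\,t^\circ+2D\mathbf e_1$$

is feasible, where $\mathbf e_1$ is the first coordinate vector. Let $n\to\infty$ and then $\sigma\to0$.

If $L=o(\log n)$, then (2) and $T^*\le4D$ give $\Psi\le(2+o(1))\log n\sum_i\kappa_i^{-2}$. For the reverse inequality, apply (P3) with the arm $j$ of largest rank in each of the two intervals above, and let $\sigma\to0$.

For (1), convexity and symmetry let us take $t$ constant on each side. Constraints (P1), (P2) and (P3) become

$$
t_G\ge\frac{4L}{\epsilon^2},\qquad\frac1{t_B}+\frac2{nt_G}\le\frac{\epsilon^2}{2L},\qquad t_G,t_B\ge\frac{L+\log(n/2)}{2\epsilon^2}.
$$

Minimizing $\frac n2(t_G+t_B)$ gives the formula. ∎

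### B.4 Proof of Proposition 2.2

Let $m\to\infty$, $n=m^4$ and $\delta=1/m$. The good means are $-\epsilon(j-1)/(2m)$ for $j\le m$, and all other means are $-1$. Then $D=O(n)$, and (P3) with $j=1$ gives $\Psi\ge(4-o(1))nL$. Consider this procedure.

1. Pull each arm $\lceil2(1+\epsilon)L/(1-3\epsilon)^2\rceil$ times. Discard those with empirical mean at most $-1+\epsilon$.
2. Estimate the remaining arms within $\epsilon$. Discard those with estimates below $-1/2$.
3. If exactly $m$ arms remain, estimate them within $\epsilon/(10m)$. Return them if the estimates match $\mu_1,\dots,\mu_m$ one-to-one within $\epsilon/(10m)$.
4. If nothing was returned, run SPARE with confidence $\delta/2$.

Choose the sample sizes in steps 2 and 3 so that all estimates are valid with probability $1-\delta/4$.

*Correctness.* On any instance, when the estimates are valid, a set returned in step 3 contains one arm from each of the disjoint intervals $\mu_j\pm\epsilon/(5m)$. It can be wrong only if the instance has $m+s$ arms of mean at least $-2\epsilon$, with $s\ge1$.

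There are then at most $2^s$ candidate sets, since $a\le2^{a-1}$ for positive integers $a$. Each requires $s$ specified arms of mean at least $-2\epsilon$ to be discarded in step 1. The total probability is at most $(2\delta^{1+\epsilon})^s\le\delta/4$ for large $m$. So the procedure is δ-PAC.

*Cost on $\mu$.* In expectation, $o(n)$ arms survive step 1, so step 2 costs $o(nL)$. Step 3 costs $O(m^3L)=o(nL)$. Step 4 has expected cost $O(nL)$ and is reached with probability at most $m\delta^{1+\epsilon}+\delta=o(1)$. The total is at most $(2+C\epsilon+o(1))nL$. ∎

## Appendix C. Proof of Theorem 4.1, the cost of pooling

Call the $2m$ good arms *upper*. Every arm has $d_i\in\{\beta,5\beta\}$ for large $m$, so $D\asymp m^2$.

**Step 1: The value of the program.** By (P1), the arms at $-4\beta$ receive at least $4mL$ in total. By (P2) with $z=-\beta/2$, the other arms receive at least $8mL$. Conversely, giving $4L/(1-4\beta)^2$ to each upper arm and $4mL$ to the last arm satisfies (P1)–(P3) for large $m$. Hence $\Psi\sim T^*L\sim12mL$.

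Part 1 now follows from Theorem 2.1 with $M=3$ and from (3), letting $\eta\to0$ last.

For part 2, take a symmetric algorithm with $\mathbb E\tau\le15mL$. Each upper arm then has $\mathbb E\tau_i\le15L$. Put $s=\lceil L^{3/4}m^{1/4}\rceil$, so that $L/s\to0$, $s\le m$ and $s^2/m=o(L)$.

**Step 2: The first $s$ pulls of each upper arm.** Pair an arm $i$ at $0$ with an arm $j$ at $-4\beta$. Abort the algorithm if it asks for an $(s+1)$-th pull of either. By Markov's inequality, it still returns $G$ with probability $1-o(1)$.

Raising $\mu_i$ by $1/2$ and lowering $\mu_j$ by $1/2$ makes $G$ a wrong answer. The change-of-measure inequality gives $\frac18\mathbb E[\tau_i\wedge s+\tau_j\wedge s]\ge(1-o(1))L$. Summing over $m$ disjoint pairs,

$$\sum_{i\le2m}\mathbb E[\tau_i\wedge s]\ge(8-o(1))mL.\tag{11}$$

**Step 3: The remaining pulls.** Let $x=3\beta/7$. Define three laws for the run.

- Under $P$, the upper means are $-2\beta\pm2\beta$, with a uniformly random balanced choice of signs. The last mean is $-1-\beta$.
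- The law $P'$ is the same, but with independent fair signs.
- Under $Q$, the upper means are $-2\beta\pm(2\beta-x)$ with independent fair signs. The last mean is $-1-x$.

Under $Q$ the last arm is always good, so $\mathrm{KL}(P\|Q)\ge(1-o(1))L$. Independent signs are balanced with probability at least $1/(2m+1)$, so $\mathrm{KL}(P\|P')\le\log(2m+1)=o(L)$.

Realize each reward as the increment over one unit of time of a Brownian motion with drift $\mu_i$, and record the whole path. Both divergence bounds remain valid for this record. Under each law, the record is a Brownian motion plus a bounded drift $b$, equal to the posterior mean of the arm being pulled. Girsanov's formula [18] gives

$$2\,\mathrm{KL}(P\|Q)=\mathbb E_P\int_0^\tau(b^P-b^Q)^2,$$

and likewise with $P'$ in place of $Q$. By the triangle inequality in $L^2$,

$$\mathbb E_P\int_0^\tau(b^{P'}-b^Q)^2\ge(2-o(1))L.\tag{12}$$

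Let $X_i(u)$ be the path of upper arm $i$ after $u$ units of its own time, plus $2\beta u$. With independent signs and amplitude $a$, the posterior mean of that arm is $-2\beta+a\tanh(aX_i)$. Writing $y=a|X_i|$, its derivative in $a$ has absolute value

$$\tanh y+y\operatorname{sech}^2y\le\min(2y,\,4/3).$$

The second bound follows from $y\le\sinh y$ and $\tanh y\,(1+\operatorname{sech}y)\le3\sqrt3/4$. So while arm $i$ is pulled,

$$(b^{P'}-b^Q)^2\le x^2\min(16\beta^2X_i^2,\ 16/9).$$

For $u\le s$, we have $\mathbb E_PX_i(u)^2=u+4\beta^2u^2\le5u$. The first $s$ pulls of all upper arms therefore contribute $O(mx^2\beta^2s^2)=O(s^2/m)=o(L)$ to (12).

Each later pull of an upper arm contributes at most $16x^2/9=(4\beta/7)^2$. Each pull of the last arm contributes $(\beta-x)^2=(4\beta/7)^2$. By symmetry, the expected total of these pulls is the same under $P$ and $\mu$. Thus

$$\sum_{i\le2m}\mathbb E(\tau_i-s)_++\mathbb E\tau_n\ge\Big(\frac{49}8-o(1)\Big)mL.$$

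Adding (11) gives $\mathbb E\tau\ge(14.125-o(1))mL$. ∎

## Appendix D. Technical Lemmas

For good arms with $\mu_i\le\mu_j$, we have $\Gamma_{ij}=g_i+\Delta_j\ge\max(d_i,d_j)$. Minimizing over $x$ shows that (P1) is equivalent to $2L(1/t_i+1/t_j)\le\Gamma_{ij}^2$. For opposite arms, $|\mu_i-\mu_j|=g_i+g_j\ge d_i+d_j$.

**Lemma D.1.** Let $t_i^\circ=4/d_i^2$.

(a) The allocation $t^\circ$ satisfies (P1) and (P2) at level 1, and $t_i^\circ(\mu_i-\mu_j)^2\ge2$ for opposite arms. Moreover, $\Psi(\mu,\delta e^{-x})\le\Psi(\mu,\delta)+4Dx$ for $x\ge0$, and $\Psi\le\min(4D,8H)\log(n/\delta)$.

(b) Constraints (P1) and (P2) imply $t_ig_i^2\ge2L$ unless $i=k=1$. They imply $t_i(\mu_i-\mu_j)^2\ge2L$ for all opposite arms.

(c) If $t$ satisfies (P1) and (P2), then $t+2D\mathbf e_1$ satisfies (P3) for $i=1$.

(d) The minimum of $\sum_it_i$ under (P1) and (P2) is $T^*L$, and (2) holds.

**Proof.** (a) Constraint (P1) follows from $\Gamma_{ij}\ge\max(d_i,d_j)$. In (P2), keep only arms $b$ and $1$. The minimum over $z$ is then $g_b^2/(1/t_b^\circ+1/t_1^\circ)\ge2$. The bounds involving $D$ follow by linearity and $R_j\le n$. For the bound involving $H$, repeat the argument with $t_i=4\max\{g_i^{-2},(\Delta_i+\alpha)^{-2}\}$, adding $4\beta^{-2}\le4H$ to $t_1$.

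(b) For a bad arm, take $z=\mu_1$ in (P2). For a good arm $i\ne1$, use (P1) with $j=1$. For $i=1$ and $k\ge2$, use (P1) with $j=2$. For $i=k=1$, taking $z=\mu_b+\epsilon$ in (P2) gives $t_1g_b^2\ge2L$ for every bad $b$.

(c) For $j\notin G$, we have $\log R_j\le R_j\le g_j^2\sum_{b\notin G}g_b^{-2}\le D(\mu_1-\mu_j)^2$. Combine this with (b).

(d) By its definition in [2], $T^*L$ is the minimum of $\sum_it_i$ subject to $\sum_it_i(\mu_i-\lambda_i)^2\ge2L$ for all $\lambda$ whose good set is not $G$. The alternatives in Appendix B.1 show that these constraints imply (P1) and (P2).

Conversely, take such a $\lambda$. If some $b\notin G$ is good for $\lambda$, its constraint follows from (P2) with $z=\lambda_b+\epsilon$. Otherwise $\lambda_j-\lambda_i>\epsilon$ for some $i,j\in G$, and it follows from (P1). Finally, by (b), adding $2\kappa_i^{-2}\log n$ to each $t_i$ enforces (P3). ∎

**Lemma D.2.** Let $0<\xi\le1/8$ and $B_i=[\mu_i-\xi d_i,\mu_i+\xi d_i]$. Let $t$ satisfy (P1)–(P3) at level $L$, and put

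$$t'=(1-2\xi)^{-2}\big(t+2\xi\|t\|_1\mathbf e_1\big).$$

Then $\|t'\|_1\le(1+10\xi)\|t\|_1$, and:

(a) $\epsilon-\operatorname{diam}(B_i\cup B_j)\ge\sqrt{2L(1/t_i'+1/t_j')}$ for distinct $i,j\in G$;

(b) $t_b'(z-\epsilon-\mu_b-\xi d_b)_+^2+\sum_{j\in G}t_j'(\mu_j-\xi d_j-z)_+^2\ge2L$ for $b\notin G$ and all $z$;

(c) $t_i'\operatorname{dist}(B_i,B_j)^2\ge2(L+\log R_j)$ for opposite $i,j$.

**Proof.** The norm bound is the inequality $(1+2\xi)(1-2\xi)^{-2}\le1+10\xi$. Parts (a) and (c) follow from

$$\epsilon-\operatorname{diam}(B_i\cup B_j)\ge(1-2\xi)\Gamma_{ij}\quad\text{and}\quad\operatorname{dist}(B_i,B_j)\ge(1-\xi)|\mu_i-\mu_j|,$$

respectively.

For (b), define $v$ by $\mu_1-z=\xi g_b+(1-2\xi)v$. Since $d_b\le g_b$ and $d_j\le\Delta_j+g_b$,

$$
z-\epsilon-\mu_b-\xi d_b\ge(1-2\xi)(g_b-v),\qquad\mu_j-\xi d_j-z\ge(1-2\xi)\big(v-(1+4\xi)\Delta_j\big).
$$

Also,

$$(v-\Delta_j)_+^2-\big(v-(1+4\xi)\Delta_j\big)_+^2\le8\xi\Delta_j(v-\Delta_j)_+\le2\xi v_+^2.$$

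After weighting by $t_j$, these losses sum to at most $2\xi\|t\|_1v_+^2$. The extra mass on arm 1 restores this amount, because $\Delta_1=0$. So the left side of (b) is at least

$$t_b(g_b-v)_+^2+\sum_{j\in G}t_j(v-\Delta_j)_+^2,$$

which is at least $2L$ by (P2) at $z=\mu_1-v$. ∎
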